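# Normal inference without loss of efficiency in randomized experiments with arbitrary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of covariates is comparable to the sample size, a covariate-adjusted estimator need not be asymptotically linear, and its limit law has had to be derived one estimator at a time. We prove a complete class theorem for this problem in the randomization-based framework. Take finitely many estimators, each of which is either a leave-one-out adjustment with an arbitrary bounded learner or a linear estimator with bounded risk. Then a single unbiased estimator is asymptotically normal and has a Neyman-type variance estimator, and at every finite population its variance is asymptotically no larger than the least of their local maximal risks. As a consequence, we determine the asymptotic minimax risk over *all* estimators on classes defined by quadratic summaries such as explained and residual variance. One asymptotically normal estimator attains this risk adaptively. The outcomes need a bounded fourth moment, and nothing is assumed about the covariates. The dominating estimator comes from a minimax argument, and we do not give an efficient algorithm for it.

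## 1. Introduction

Covariate adjustment in a randomized experiment should improve precision while preserving a confidence interval justified by randomization alone. With a fixed number $p$ of covariates, the estimator of Lin (2013) does both. Its coefficients converge, so it behaves like a difference in means of fixed residuals.

This explanation fails when $p$ is proportional to the sample size $n$. Lu, Yang and Wang (2023) constructed a debiased estimator for that regime whose error contains a non-negligible quadratic form in the assignments. They showed that it is nevertheless asymptotically normal. They also showed that its variance can be estimated up to Neyman's term $S_\tau^2$, the variance of the individual effects. Their estimator can be less precise than the difference in means, and they asked for one that helps when the signal is weak.

Their findings raise two broader questions. Do normality and Neyman's correction depend on the special quadratic form, so that better adjustments must give them up? And how precise can any estimator be for a given covariate matrix? We show that neither property has to be given up for any bounded leave-one-out adjustment, and we answer the second question in the minimax sense.

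We use the following notation. For a vector or array $v$, $|v|$ is the Euclidean norm of its entries and $\|v\|^2=|v|^2/n$, with associated inner product $\langle\cdot,\cdot\rangle$. The operator norm is $|\cdot|_{\rm op}$. For strings $o,o'$ of length $n$, $d(o,o')$ is the number of positions at which they differ, and $o^{j\to a}$ is $o$ with its $j$th entry replaced by $a$. Dependence on $n$ is usually suppressed.

### 1.1. Framework, earlier work and overview of contributions

A population is a deterministic vector $y=(Y_i(z))_{i\le n,\,z\in\{0,1\}}$. The target is $\bar\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(1)-Y_i(0)$. We write $S_\tau^2=(n-1)^{-1}\sum_i(\tau_i-\bar\tau)^2$ and
$$\mathcal Y(M)=\Big\{y:\ n^{-1}\sum_{i,z}Y_i(z)^4\le M\Big\}.$$
We observe $O_i=(Z_i,Y_i)$, where $Y_i=Y_i(Z_i)$. Covariates are deterministic and known. Every procedure below may depend on them in any way, so they are omitted from the notation.

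**Assumption 1.** The proportions $r_1=n_1/n$ and $r_0=1-r_1$ are at least a constant $r_*>0$.

This assumption is in force throughout. We first take the $Z_i$ to be independent Bernoulli$(r_1)$ variables. Section 5 transfers the results to complete randomization. The risk of an estimator $T$ is $\mathcal R(T,y)=n\,\mathbb E(T-\bar\tau)^2$.

Design-based normality for growing $p$ is studied by Lei and Ding (2021) and Song (2025). Guo and Basse (2023) and Lu, Shi, Liu and Ding (2025) treat nonlinear learners. In these works the fitted adjustment is asymptotically equivalent to a fixed one. Lu, Yang and Wang (2023) and Zhao et al. (2024) go beyond such an equivalence, for estimators of degree two in the assignments. General leave-one-out adjustments are exactly unbiased (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018), but they need not be normal.

For i.i.d. data, stability yields normality of cross-validated and debiased estimators (Bayle et al., 2020; Chen, Syrgkanis and Austern, 2022). Non-negligible covariances between folds are analysed by Jiang et al. (2022), Fava (2026) and Pintelas (2026). Jiang et al. (2023) obtain a no-harm estimator with many regressors under superpopulation sampling.

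On optimality, Aronow and Lopatto (2026), Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give finite-population minimax results for bounded outcomes. Chen, Valiant and Valiant (2020) approximate the best *linear* estimator for worst-case data.

Our main result is the complete class theorem, Theorem 2. It plays a role similar to the convolution theorem of Hájek (1970), in a setting with $2n$ unknown parameters and no asymptotic linearity. Theorem 3 gives the efficiency bound for every covariate matrix. To our knowledge, neither has a counterpart in the design-based literature.

Section 2 introduces the estimators and their central limit theorem. Section 3 states the main results, Section 4 treats inference, and Section 5 discusses the assumptions. Proofs are in the Supplement.

## 2. A class of stable adjustment estimators

For an observation $a=(z,x)$, define
$$\xi(a)=\frac{z-r_1}{\sqrt{r_1r_0}},\qquad \psi(a)=\frac{zx}{r_1}-\frac{(1-z)x}{r_0}.$$
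Write $\xi_i=\xi(O_i)$ and $\psi_i=\psi(O_i)$. Then $\psi_i=\tau_i+\xi_im_i$, where $m_i=\sqrt{r_1r_0}\{Y_i(1)/r_1+Y_i(0)/r_0\}$.

A *rule* is a map $g$ from the data to $\mathbb R^n$ such that $g_i$ does not depend on $O_i$. It defines the unbiased estimator
$$\hat\tau_g=\frac1n\sum_i\{\psi_i-\xi_ig_i(O)\},\qquad \sigma_g^2(y)=\mathcal R(\hat\tau_g,y).$$
Every leave-one-out or cross-fitted augmented inverse probability weighted estimator has this form. With predictions $\hat\mu_i(z)$, one takes $g_i=\sqrt{r_1r_0}\{\hat\mu_i(1)/r_1+\hat\mu_i(0)/r_0\}$. Random folds can be averaged out without increasing the risk.

We now single out a subclass. Fix an integer $K\ge1$, and let $\mathcal A=\{k/K:k\in\mathbb Z,\ |k|\le K^2\}$ and $\mathcal O=\{0,1\}\times\mathcal A$. The rules in the subclass see the outcomes after clipping to $[-K,K]$ and rounding toward zero onto $\mathcal A$. The terms $\psi_i$ still use the original outcomes.

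Let $\nu$ be the product of the Bernoulli$(r_1)$ law and the uniform law on $\mathcal A$. For a function $h$ on $\mathcal O^n$, let $B_th(o)$ be the mean of $h$ after each entry of $o$ is independently replaced by a draw from $\nu$ with probability $\beta_t=1-e^{-t}$. This is a form of bagging.

**Definition 1.** An array-valued map $s$ on $\mathcal O^n$ is *$L$-stable* if its entries lie in $[-L,L]$ and
$$|s(o)-s(o')|^2\le L^2d(o,o')\quad\text{for all }o,o'.$$
The class $\mathcal S(K,L)$ consists of the rules $B_{1/L}s$, where $s$ is an $L$-stable rule.

The operator $B_t$ preserves $L$-stability, and $B_tB_u=B_{t+u}$. Hence the classes $\mathcal S(K,L)$ are convex, compact and increasing in $L$.

Stability allows one observation to change all $n$ predictions by order $n^{-1/2}$, or a few predictions by order one. Predictions need not converge. For example, if units are paired and $s_i$ is the value of $\xi$ at the partner of $i$, the adjustment is a purely quadratic form.

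**Theorem 1.** Fix $K,L,M$. Uniformly over $f\in\mathcal S(K,L)$ and $y\in\mathcal Y(M)$, the variance $\sigma_f^2(y)$ is bounded, and the bounded-Lipschitz distance between the law of $\sqrt n(\hat\tau_f-\bar\tau)$ and $\mathcal N(0,\sigma_f^2(y))$ tends to zero.

## 3. Asymptotic completeness of stable adjustment

General rules do not satisfy Theorem 1. If $y=0$, $g_1=0$ and $g_i=Z_1$ for $i\ge2$, the limit is a scale mixture of normals, and it remains so after bagging. One might expect that excluding unstable learners costs precision on some populations. We compare the stable class with the following competitors.

**Assumption 2.** The sequence of estimators $T$ satisfies one of two conditions.

(a) $T=\hat\tau_g$ for a rule $g$, and for every $K$, $\mathbb E\|g\|^2$ is bounded over $n$ and over populations with entries in $[-K,K]$.

(b) $T=\sum_iw_i(Z)Y_i$ for arbitrary functions $w_i$, and $\sup_n\sup_{y\in\mathcal Y(1)}\mathcal R(T,y)<\infty$.

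As in classical efficiency theory, we judge a competitor by its local maximal risk
$$\mathcal R^\delta(T,y)=\sup\{\mathcal R(T,y'):\ y'\in\mathcal Y(2M),\ \|y'-y\|\le\delta\}.$$

**Theorem 2.** Let $T^1,\dots,T^N$ satisfy Assumption 2, and fix $M,\delta>0$. There are constants $K,L$ and rules $f=f_n\in\mathcal S(K,L)$ such that, for all large $n$,
$$\sigma_f^2(y)\le\min_{k\le N}\mathcal R^\delta(T^k,y)+\delta\qquad\text{for every }y\in\mathcal Y(M).$$

The rule $f$ does not depend on $y$. By a diagonal argument, $\delta$ may tend to zero slowly while Theorem 1 and Theorem 4 below continue to hold. No stability or consistency is required of the competitors, which may use forests, neural networks or exhaustive model search.

The proof has three steps.

1. The minimax theorem reduces the claim to a comparison of average risks under an arbitrary prior on populations.
2. An entropy argument shows that, under any prior and at almost every noise level, the Bayes predictive distributions are close to a stable map. It follows that the gradient of the average risk at a stable rule is itself close to a stable rule.
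3. An energy argument shows that a rule which cannot be improved in stable directions cannot be improved by the competitor.

### 3.1. Efficiency improvement with moderately high-dimensional covariates

Let $H$ be the hat matrix of the centred covariates, and let $H^\circ$ be $H$ with its diagonal set to zero. Let $\tilde m$ be the centred version of $m$, and put $\rho=\langle\tilde m,H^\circ\tilde m\rangle$. As in Lu, Yang and Wang (2023), $\sigma^2_{\rm cre}=|\tilde m|^2/(n-1)$ and $\sigma^2_{\rm hd}$ are the asymptotic variances of the difference in means and of their debiased estimator. Also $R^2=|H\tilde m|^2/|\tilde m|^2$ and $\alpha=p/n$.

**Corollary 1.** There is $c>0$, depending only on $r_*$ and $M$, with the following property. For every $\delta>0$ there are $K,L$ and $f\in\mathcal S(K,L)$ such that, for large $n$ and all $y\in\mathcal Y(M)$,
$$\sigma_f^2(y)\le\min\{\sigma_{\rm hd}^2,\ \sigma_{\rm cre}^2-c\rho^2\}+\delta .$$

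If $n^{-1}\sum_i(H_{ii}-\alpha)^2\to0$, then $\rho=(R^2-\alpha)\sigma^2_{\rm cre}+o(1)$ by the Cauchy–Schwarz inequality. Adjustment therefore helps whenever $R^2$ stays away from its chance level $\alpha$, in either direction. The debiased estimator needs $R^2>(\alpha^2+2\alpha)/(1+2\alpha)$.

### 3.2. The efficiency bound for arbitrary covariates

Fix $q$, and let $\Gamma_1,\dots,\Gamma_q$ be known positive semidefinite $2n\times2n$ matrices with operator norm at most one. Put $\theta(y)=(n^{-1}y^\top\Gamma_ly)_{l\le q}$. Up to scaling, such summaries include the explained and residual variances of $Y(1)$, $Y(0)$, $\tau$ and $m$, for any covariate matrix. Define
$$\mathcal R^*(\theta,M)=\inf_T\ \sup\{\mathcal R(T,y):\ y\in\mathcal Y(M),\ \theta(y)\le\theta\}.$$
Inequalities between vectors are coordinatewise. The infimum is over all estimators, including biased, nonlinear and randomized ones.

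Let $V(\Sigma)=n\,\mathbb E\operatorname{var}(\bar\tau\mid O)$ be the Bayes risk when $y\sim\mathcal N(0,\Sigma)$. This is a Schur complement of $\Sigma$, evaluated as a quadratic form and averaged over assignments. Set
$$V^*(\theta,M)=\sup\Big\{V(\Sigma):\ \Sigma\succeq0,\ \ \operatorname{tr}(\Gamma_l\Sigma)\le n\theta_l\ \text{ for all } l,\ \ \sum_k\Sigma_{kk}^2\le nM\Big\}.$$

**Theorem 3.** Fix $M,\delta>0$.

(i) For all large $n$ and all $\theta\ge0$,
$$\mathcal R^*(\theta,M)\le V^*(\theta,M)\le\mathcal R^*(\theta+\delta,4M)+\delta .$$

(ii) There are $K,L$ and rules $f\in\mathcal S(K,L)$ such that, for all large $n$,
$$\sigma_f^2(y)\le\mathcal R^*(\theta(y)+\delta,\,8M)+\delta\qquad\text{for every }y\in\mathcal Y(M).$$

The factors $4$ and $8$ affect only the moment bound. In particular, $\mathcal R^*(\theta+\delta,M)$ and $V^*(\theta+\delta,M)$ have the same value under $\lim_{M\to\infty}\lim_{\delta\to0}\limsup_n$. Part (i) is thus a design-based analogue of the theorem of Pinsker (1980). Part (ii) says that one asymptotically normal estimator attains the bound for all $\theta$ at once. No condition is placed on the dimension, the leverages or the off-diagonal entries of $H$.

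## 4. Inference

For $f\in\mathcal S(K,L)$, measure the influence of unit $j$ on the prediction for unit $i$ by
$$\hat\Delta_{ij}=\xi_j\Big\{f_i(O)-\sum_a\nu(a)f_i(O^{j\to a})\Big\}.$$
Our variance estimator is
$$\hat\sigma_f^2=\frac1n\sum_i(\psi_i-\xi_if_i-\hat\tau_f)^2+\frac1n\sum_{i\ne j}\hat\Delta_{ij}\hat\Delta_{ji}.$$
The first term is the usual plug-in estimator. The second can have either sign, and it plays the role of the off-diagonal terms in the variance estimator of Lu, Yang and Wang (2023).

**Theorem 4.** We have $\mathbb E\hat\sigma_f^2=(1-n^{-1})\{\sigma_f^2(y)+S_\tau^2\}$. Moreover, uniformly over $f\in\mathcal S(K,L)$ and $y\in\mathcal Y(M)$,
$$\mathbb E\,\big|\hat\sigma_f^2-\sigma_f^2(y)-S_\tau^2\big|\to0 .$$

Hence Wald intervals have asymptotically at least nominal coverage whenever $\sigma_f^2+S_\tau^2$ is bounded away from zero. The inflation $S_\tau^2$ does not depend on $f$, so every variance reduction in Section 3 shortens the interval.

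## 5. Justification of assumptions

Assumption 2(a) holds for any learner whose predictions stay in the range of its training outcomes. Assumption 2(b) asks only for a uniform root-$n$ rate. The next result gives explicit members of the stable class.

**Proposition 1.** Let $\ell(a,\cdot)$ be convex and $1$-Lipschitz for each $a\in\mathcal O$. Let $\operatorname{pen}$ be a proper, lower semicontinuous convex function on $\mathbb R^n$, and let $\lambda>0$. Then the minimizer $\mu(o)$ of
$$\sum_i\ell(o_i,\mu_i)+\lambda|\mu|^2+\operatorname{pen}(\mu)$$
satisfies $|\mu(o)-\mu(o')|^2\le d(o,o')/\lambda^2$.

Here $\mu$ is the vector of fitted values, so the penalty can encode ridge, lasso or kernel regression on any covariates. Clipping gives a stable map. Lemma A.2 and one further bagging step turn it into a member of $\mathcal S(K,L)$.

Independence of the assignments is removed by a version of the coupling of Hájek (1960).

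**Proposition 2.** Every estimator $T$ for the Bernoulli design has a randomized version $\tilde T$ for the completely randomized design with $n_1$ treated units, and conversely. For every $\delta>0$, all large $n$ and all $y\in\mathcal Y(M)$,
$$\mathcal R(\tilde T,y)^{1/2}\le(1+\delta)\sup\{\mathcal R(T,y')^{1/2}:\ y'\in\mathcal Y(M),\ \|y'-y\|\le\delta\}+\delta .$$
For $f\in\mathcal S(K,L)$, the versions of $\hat\tau_f$ and $\hat\sigma_f^2$ satisfy the limit statements of Theorems 1 and 4 under complete randomization, with the same $\sigma_f^2(y)$. The risk is at most $\sigma_f^2(y)+o(1)$.

Consequently, Corollary 1 and Theorem 3(ii) also hold for completely randomized experiments, with $\mathcal R^*$ computed under that design.

## 6. Conclusion

Normality and Neyman's variance correction are compatible with the local risk of every bounded leave-one-out adjustment and every root-$n$ linear estimator. They are also compatible with minimax optimality for arbitrary covariates.

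Two limitations remain. First, the rules in Theorems 2 and 3 solve convex programs of exponential size, and our compactness argument gives no bound on $L$. Second, nonlinear estimators outside the leave-one-out form enter only through Theorem 3. We do not know whether Theorem 2 extends to all of them.

# Supplement

Appendix A collects lemmas. Appendix B proves Theorems 1 and 4. Appendices C and D prove Theorem 2 and Corollary 1. Appendix E proves Theorem 3, and Appendix F proves Propositions 1 and 2.

**Notation and standard tools.** A map is *stable* if it is $L$-stable for some $L$ not depending on $n$. Constants $C,c$ may depend on all fixed parameters. The constant $C_0$ depends only on $r_*,M$, and $C_K$ only on $r_*,K$. A Hamming ball of radius $\eta n$ in $\mathcal O^n$ has at most $e^{n\omega(\eta)}$ points, where $\omega(\eta)\to0$ as $\eta\to0$. We use the following classical facts.

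- *Kirszbraun's theorem.* A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- *Sion's theorem.* Infimum and supremum commute for a continuous convex–concave function on convex sets, one of which is compact.
- *Concentration* (Boucheron, Lugosi and Massart, 2013, Chapters 6–7). If $X$ has $n$ independent coordinates, then $\mathbb P(X\in A)\,\mathbb P\{d(X,A)\ge x\}\le e^{-x^2/n}$. If the coordinates lie in intervals of length $l$, and $h$ is convex and $\lambda$-Lipschitz, then $\mathbb P\{h(X)>\mathbb Eh(X)+x\}\le e^{-x^2/(2l^2\lambda^2)}$.

## Appendix A. Some useful lemmas

For a fixed population put $\partial_jh=\sqrt{r_1r_0}\,(h|_{Z_j=1}-h|_{Z_j=0})=\mathbb E[\xi_jh\mid Z_{-j}]$. Suppose that $u_i$ does not depend on $Z_i$. Conditioning on $Z_{-\{i,j\}}$ gives
$$\mathbb E\Big(\sum_i\xi_iu_i\Big)^2=\sum_i\mathbb Eu_i^2+\sum_{i\ne j}\mathbb E[\partial_ju_i\,\partial_iu_j].\tag{A.1}$$
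This identity is standard; see Kumar et al. (2013) for its cross-validation form. For a rule $g$ we write $G_g(o)=n^{-1/2}\sum_i\xi(o_i)g_i(o)$.

**The noise process.** Let $y\in\mathcal A^{2n}$, possibly drawn from a prior. Give each unit a rate-one Poisson clock. When the clock rings, redraw the unit's observation from $\nu$ and set both of its potential outcomes to the new outcome.

Let $y^t,m^t,O^t$ be the resulting quantities and $\mathcal F_t$ their filtration. Then $O^t$ is the data of a Bernoulli experiment on $y^t$, and $\mathbb E[h(O^u)\mid\mathcal F_t]=B_{u-t}h(O^t)$ for $t\le u$. Put
$$F_g^t=n^{-1/2}\sum_i\xi(O_i^t)\{m_i^t-g_i(O^t)\}.$$
A redrawn unit contributes zero in conditional mean, so
$$\mathbb E(F_g^t)^2=\mathbb E\sigma_g^2(y^t),\qquad \mathbb E[F_g^u\mid\mathcal F_t]=e^{-(u-t)}F^t_{B_{u-t}g}.\tag{A.2}$$

We also write $B_th(o)=\mathbb Eh(o^\zeta)$. Here the $\zeta_j$ are independent, equal to a symbol $*$ with probability $1-\beta_t$ and drawn from $\nu$ otherwise. The string $o^\zeta$ replaces $o_j$ by $\zeta_j$ when $\zeta_j\ne*$.

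Define $\Delta_{j,a}h(o)=h(o^{j\to a})-\sum_b\nu(b)h(o^{j\to b})$. For vector-valued $h$, let $Dh$ be the matrix with entry $\Delta_{j,a}h_i$ in row $i$ and column $(j,a)$. The first lemma is a variant of the stability of bagging (Soloff, Barber and Willett, 2024).

**Lemma A.1.** For scalar $h$,
$$|DB_th(o)|^2\le\frac{C_K}{\beta_t}\operatorname{var}h(o^\zeta),\qquad |DB_th(o)-DB_th(o')|^2\le\frac{C_K}{\beta_t}\mathbb E\{h(o^\zeta)-h(o'^{\,\zeta})\}^2.$$

*Proof.* We have
$$\Delta_{j,a}B_th(o)=(1-\beta_t)B_t\Delta_{j,a}h(o)=(1-\beta_t)\,\mathbb E[h(o^\zeta)\chi_{j,a}],$$
where $\chi_{j,a}=\beta_t^{-1}\{1(\zeta_j=a)/\nu(a)-1(\zeta_j\ne*)\}$. For fixed $a$ these variables are independent and centred, with variance at most $C_K/\beta_t$. Both claims follow from Bessel's inequality. ∎

We record two consequences. First, suppose $s$ is a stable map into $\mathbb R^n$, $t$ is fixed and $h=B_ts$. The rows of $Dh$ have bounded norm by Lemma A.1, and its columns have bounded norm by stability. Moreover,
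$$|Dh(o)-Dh(o')|^2\le C\,d(o,o').\tag{A.3}$$
Second, $\partial_j=\sqrt{r_1r_0}\,(\Delta_{j,(1,Y_j(1))}-\Delta_{j,(0,Y_j(0))})$. So (A.1) gives, for any rule $h$ and $t<u$,
$$\mathbb E\,G_{B_{u-t}h}(O^t)^2\le\mathbb E\|h(O^u)\|^2+\frac{C_K}{\beta_{u-t}}\mathbb E\|h(O^u)-B_{u-t}h(O^t)\|^2.\tag{A.4}$$

Define $(\Lambda h)_i(o)=\sum_a\nu(a)h_i(o^{i\to a})$. The operator $\Lambda$ turns any map into a rule, fixes rules, and commutes with $B_t$.

**Lemma A.2.** Let $t>0$. If $s$ is $L$-stable, then $\Lambda B_ts$ is $(L/\sqrt{\beta_t})$-stable. For any $h$, $\mathbb E\|\Lambda h(O^t)\|^2\le\beta_t^{-1}\mathbb E\|h(O^t)\|^2$.

*Proof.* We have $(\Lambda B_ts)_i(o)=\mathbb E[s_i(o^\zeta)\mid\zeta_i\ne*]$ and $\mathbb P(O_i^t=a\mid O_{-i}^t)\ge\beta_t\nu(a)$. Apply Jensen's inequality in each case. ∎

**Lemma A.3.** If $X$ has independent coordinates and $|h(x)-h(x')|\le L\{d(x,x')/n\}^\kappa$, then
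$$\mathbb P\{|h(X)-\operatorname{med}h(X)|>\lambda\}\le4\exp\{-n(\lambda/L)^{2/\kappa}\}.$$

*Proof.* Apply the Hamming concentration inequality to the sets $\{h\le\operatorname{med}h\}$ and $\{h\ge\operatorname{med}h\}$. ∎

**Lemma A.4.** Let $h$ have at most $|\mathcal O|n$ entries, each in $[-b,b]$. Let $\Omega\subset\mathcal O^n$, and suppose that $\|h(o)-h(o')\|\le\gamma$ whenever $o,o'\in\Omega$ and $d(o,o')\le\eta n$. Then some $L$-stable $s$ with entries in $[-b,b]$ satisfies $\|h-s\|\le2\gamma$ on $\Omega$. The constant $L$ depends only on $b,\gamma,\eta,K$.

*Proof.* Put $\eta'=\eta\min\{1,\gamma^2/(4b^2|\mathcal O|)\}$. Take a maximal subset of $\Omega$ whose mutual distances exceed $\eta'n$. Considering $d\le\eta n$ and $d>\eta n$ separately shows that $|h(o)-h(o')|^2\le(\gamma^2/\eta')\,d(o,o')$ on this subset.

The metric $\sqrt d$ is Euclidean, as one sees by coding letters with scaled basis vectors. So Kirszbraun's theorem extends $h$ from the subset to $\mathcal O^n$ with the same bound. Let $s$ be the extension, clipped to $[-b,b]$. Every point of $\Omega$ is within $\eta'n$ of the subset, and over that distance $h$ and $s$ each change by at most $\gamma$. ∎

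## Appendix B. Asymptotic normality and inference

For $f\in\mathcal S(K,L)$ define $W_{j,a}(o)=\sum_i\xi(o_i)\Delta_{j,a}f_i(o)$. This is the effect of unit $j$ on the adjustments of all other units.

**Lemma B.1.** For every $\gamma>0$ there is an $L'$-stable $\hat W$ such that $\mathbb E\|W(O)-\hat W(O)\|^2\le\gamma$ for all $y\in\mathcal A^{2n}$ and $n\ge n_0$. The constants $L',n_0$ depend only on $r_*,K,L,\gamma$.

*Proof.* Write $f=B_th$ and $h=B_ts$, where $t=1/(2L)$ and $s$ is an $L$-stable rule. Let $E=\{i:\zeta_i\ne*\}$, and let $\xi_E(o)$ have entries $\xi(o_i)1(i\in E)$. Row $i$ of $Dh$ does not depend on coordinate $i$. Therefore
$$W(o)=\frac{1-\beta_t}{\beta_t}\,\mathbb E_\zeta\big[Dh(o^\zeta)^\top\xi_E(o)\big].$$
An average of $L'$-stable maps is $L'$-stable. It therefore suffices to approximate the expression in brackets for each fixed $\zeta$, with uniform constants. For fixed $\zeta$, the vector $\xi_E(O)$ is independent of $O^\zeta$.

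*Step 1: truncating singular values.* Let $A(o)$ be $Dh(o)$ with its singular values capped at $\lambda$. This is the Euclidean projection onto a convex set, so $A$ satisfies (A.3). We claim that
$$\|Dh(o)-A(o)\|^2\le C/\lambda.\tag{B.1}$$
Since $|Dh(o)|^2\le Cn$, the number $k$ of singular values above $\lambda$ is at most $Cn/\lambda^2$. Assume $k\ge1$, and let $\Pi$ project onto the corresponding left singular vectors. Let $\zeta',\zeta''$ be independent copies of the noise. Lemma A.1 gives
$$\|Dh(o)-A(o)\|^2\le\|\Pi Dh(o)\|^2\le C\,\mathbb E\|\Pi\{s(o^{\zeta'})-s(o^{\zeta''})\}\|^2 .$$
If $\|v\|=1$, then Lemma A.3 applies to $\langle v,s(o^{\zeta'})\rangle$ with $\kappa=1/2$. The unit sphere of the range of $\Pi$ has a $1/2$-net of size at most $5^k$. So the last norm exceeds $x$ with probability at most $8\cdot5^ke^{-cnx^4}$. Its second moment is thus at most $C\sqrt{k/n}\le C/\lambda$, which proves (B.1).

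By independence, $X(o)=A(o^\zeta)^\top\xi_E(o)$ differs from the expression in brackets by at most $C/\lambda$ in mean square.

*Step 2: continuity on a large set.* Let $\Omega$ be the set of $o$ such that
$$\|\{A(o'^{\,\zeta})-A(o^\zeta)\}^\top\xi_E(o)\|\le\varepsilon\quad\text{for all $o'$ with }d(o,o')\le\eta n .$$
Condition on $O^\zeta$. There are at most $e^{n\omega(\eta)}$ possible values of $o'^{\,\zeta}$. For each one, the displayed norm is a convex function of $\xi_E$ with Lipschitz constant $2\lambda/\sqrt n$. By (A.3) its mean is at most $C\sqrt\eta$. For small $\eta$ it therefore exceeds $\varepsilon$ with probability at most $e^{-cn\varepsilon^2/\lambda^2}$.

Taking $\eta$ smaller still gives $\mathbb P(O\in\Omega)\to1$, uniformly in $y$. For $o,o'\in\Omega$ within distance $\eta n$, we then have $\|X(o)-X(o')\|\le\varepsilon+C\lambda\sqrt\eta\le2\varepsilon$.

*Step 3: extension.* Each entry of $X(O)$ has fourth moment at most $C\lambda^4$. Clipping the entries at $b$ thus costs at most $C\lambda^4/b^2$ in mean square. Apply Lemma A.4 to the clipped map. The total mean square error is at most $C(1/\lambda+\lambda^4/b^2+\varepsilon^2)+o(1)$. Choose $\lambda$, $b$, $\varepsilon$ and $\eta$ in that order. None of these constructions depends on $y$. ∎

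*Proof of Theorem 1.* We use Stein's method on the discrete cube, as in Nourdin, Peccati and Reinert (2010). Put $u=m-f$ and $F=\sqrt n(\hat\tau_f-\bar\tau)=n^{-1/2}\sum_i\xi_iu_i$. Then $\partial_jF=n^{-1/2}w_j$, where
$$w_j=u_j-\sqrt{r_1r_0}\,\{W_{j,(1,Y_j^\circ(1))}-W_{j,(0,Y_j^\circ(0))}\}$$
and $y^\circ$ is the rounded population. Lemma B.1 gives $\mathbb E\|w\|^2\le C$. Also $\|u\|\le C$ and $\max_j|u_j|\le Cn^{1/4}$.

If $\varphi$ has a bounded second derivative, Taylor's formula yields
$$\mathbb E[F\varphi(F)]=n^{-1/2}\sum_j\mathbb E[u_j\,\partial_j\varphi(F)]=\mathbb E[\varphi'(F)\langle u,w\rangle]+O(n^{-1/4}\sup|\varphi''|).$$
Taking $\varphi(x)=x$ shows that $\mathbb E\langle u,w\rangle=\sigma_f^2\le C$.

Replacing $W$ by $\hat W$ changes $\langle u,w\rangle$ by at most $C\sqrt\gamma$ in $L^1$. The resulting variable satisfies Lemma A.3 with $\kappa=1/2$. Since $\gamma$ is arbitrary, $\mathbb E|\langle u,w\rangle-\sigma_f^2|\to0$.

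Now take $\varphi(x)=e^{\mathrm i\lambda x}$. The characteristic function $\chi$ of $F$ satisfies $\chi'(\lambda)=-\lambda\sigma_f^2\chi(\lambda)+o(1)$, locally uniformly in $\lambda$. Hence $\chi(\lambda)=e^{-\lambda^2\sigma_f^2/2}+o(1)$. All bounds are uniform in $f$ and $y$, and the theorem follows. ∎

*Proof of Theorem 4.* Since $\psi_i-\xi_if_i=\tau_i+\xi_iu_i$, its second moment is $\tau_i^2+\mathbb Eu_i^2$. Also $\mathbb E\hat\tau_f^2=\bar\tau^2+\sigma_f^2/n$. Given $Z_{-\{i,j\}}$, the variables $\hat\Delta_{ij}$ and $\hat\Delta_{ji}$ are independent, with means $\partial_jf_i$ and $\partial_if_j$. The formula for $\mathbb E\hat\sigma_f^2$ now follows from (A.1).

Column $j$ of $\hat\Delta$ is $\xi_j$ times one column of $Df$. Thus $\|\hat\Delta\|\le C$. By (A.3) and the bound on columns, changing $d$ observations changes $\hat\Delta$ by at most $C(d/n)^{1/2}$ in $\|\cdot\|$. By the moment bound, it changes $(\psi_i-\xi_if_i)_i$ by at most $C(d/n)^{1/4}$. Therefore
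$$|\hat\sigma_f^2(o)-\hat\sigma_f^2(o')|\le C\{d(o,o')/n\}^{\kappa},\tag{B.2}$$
with $\kappa=1/4$ for data from populations in $\mathcal Y(M)$, and with $\kappa=1/2$ on $\mathcal O^n$. Lemma A.3 completes the proof. ∎

## Appendix C. Stability of Bayes predictive distributions

Let $y$ have any prior on $\mathcal A^{2n}$. Define
$$p^t_{j,a}(o)=\mathbb P(O_j^t=a\mid O_{-j}^t=o_{-j}),\qquad I_n(t)=\frac1n\sum_j\mathbb E\,\mathrm{KL}(p_j^t\,\|\,\nu)\in[0,C_K].$$
Choosing a noise level at which an entropy is nearly flat is the idea behind the pinning lemma (Montanari, 2008). The use of Hellinger affinities below follows Barron and Cover (1991). The conclusion is related in spirit to the equivalence of adaptive and oblivious adversaries (Blanc and Valiant, 2024).

**Proposition C.1.** The function $I_n$ is nonincreasing. Let $t,u>0$ and $0<\kappa<1$, and suppose that $I_n(t)-I_n(t+u)\le\kappa$. Then for $n\ge n_0$ there is an $L$-stable $s$ with
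$$\mathbb E\|p^t(O^t)-s(O^t)\|^2\le C_K\kappa^{1/4}.$$
The constants $L,n_0$ depend only on $r_*,K,t,u,\kappa$.

*Proof.* Write $O=O^t$, $p=p^t$ and $\beta=\beta_u$, and let $P$ be the law of $O$. Let $J$ contain each unit independently with probability $\beta$. For $j\in J$, let $q_j$ be the conditional law of $O_j$ given $O_{-J}$.

*Step 1: entropy bounds.* Given $j\in J$, a copy of $O^{t+u}_{-j}$ can be generated from $(J,O_{-J})$ by filling in draws from $\nu$. Convexity of relative entropy and data processing give
$$\mathbb E\,\mathrm{KL}(p_j\|\nu)\ \ge\ \mathbb E[\mathrm{KL}(q_j\|\nu)\mid j\in J]\ \ge\ \mathbb E\,\mathrm{KL}(p_j^{t+u}\|\nu).$$
This proves monotonicity. The gap in the first inequality equals $\mathbb E[\mathrm{KL}(p_j\|q_j)\mid j\in J]$. Hence
$$\mathbb E\sum_{j\in J}\mathrm{KL}(p_j\|q_j)\le\beta n\kappa.\tag{C.1}$$

Put $\ell(o)=\log P(o_J\mid o_{-J})-\sum_{j\in J}\log q_j(o_j)$. By the chain rule, the entropy of $O_J$ given $O_{-J}$ is at least the sum over $j\in J$ of the entropies of $O_j$ given $O_{-j}$. So $\mathbb E\ell$ is at most the left side of (C.1).

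Since $\mathbb Ee^{-\ell}=1$, it follows that $\mathbb E|\ell|\le\beta n\kappa+2$. Set $x=\beta n\sqrt\kappa$. For large $n$ we obtain $\mathbb P(|\ell|>x)\le2\sqrt\kappa$.

*Step 2: nearby data sets.* For another string $o'$, let $q_j'$ be $q_j$ evaluated at $o'_{-J}$. Define
$$b_j=\sum_a\sqrt{q_j(a)q_j'(a)},\qquad Q(o_J)=\prod_{j\in J}b_j^{-1}\sqrt{q_j(o_j)q_j'(o_j)} .$$
Given $o_{-J}$ and $o'_{-J}$, $Q$ is a probability mass function. Choose $\eta$ with $\omega(\eta)<\beta\sqrt\kappa$. By Markov's inequality and a union bound, with probability tending to one,
$$\log Q(O_J)\le\log P(O_J\mid O_{-J})+x\quad\text{for all $o'$ within distance $\eta n$ of }O.\tag{C.2}$$
Let $\Omega_J$ be the set on which (C.2) holds and $|\ell|\le x$. For large $n$, $\mathbb P(O\notin\Omega_J)\le3\sqrt\kappa$.

Take $o,o'\in\Omega_J$ within distance $\eta n$. Every conditional probability of one coordinate given any others is at least $\beta_t\min_a\nu(a)$. So $\log q_j'$ is bounded, and changing one coordinate changes $\log P(o_J\mid o_{-J})$ by a bounded amount. Using $|\ell(o')|\le x$, we get
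$$\sum_{j\in J}\log q_j'(o_j)\ge\log P(o_J\mid o_{-J})-x-C\eta n .$$
The same inequality holds for $q_j$, because $|\ell(o)|\le x$. Substituting both in (C.2), and decreasing $\eta$, gives $-\sum_{j\in J}\log b_j\le3x$. Since $|q_j-q_j'|^2\le8(1-b_j)\le-8\log b_j$,
$$\frac1n\sum_{j\in J}|q_j-q_j'|^2\le24\beta\sqrt\kappa .$$

*Step 3: extension.* Lemma A.4 gives a stable $s^J$ with $\|q1_J-s^J\|^2\le96\beta\sqrt\kappa$ on $\Omega_J$. Its entries lie in $[-1,1]$, its stability constant does not depend on $J$, and we may set it to zero outside $J$.

Off $\Omega_J$ the squared error is at most $C_K|J|/n$. By the Cauchy–Schwarz inequality, this contributes at most $C_K\beta\kappa^{1/4}$ in expectation. Combining these bounds with (C.1) and Pinsker's inequality gives $\mathbb E\|p1_J-s^J\|^2\le C_K\beta\kappa^{1/4}$.

Finally, let $s=\beta^{-1}\mathbb E_Js^J$. It is stable, and $s_j=\mathbb E_J[s_j^J\mid j\in J]$. Jensen's inequality gives $\mathbb E\|p-s\|^2\le\beta^{-1}\mathbb E\|p1_J-s^J\|^2$. ∎

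## Appendix D. Completeness of stable adjustment

**Proposition D.1.** Fix $K$ and $t_0,\gamma>0$. Let $g$ be a sequence of rules with $\mathbb E\|g\|^2$ bounded over $n$ and $y\in\mathcal A^{2n}$. There are $L$ and $f\in\mathcal S(K,L)$ such that, for all large $n$ and all $y\in\mathcal A^{2n}$,
$$\sigma_f^2(y)\le e^{2t_0}\,\mathbb E\sigma_g^2(y^{t_0})+\gamma .$$

*Proof.* Suppose the claim fails. The map $f\mapsto\sigma_f^2(y)$ is convex on the compact convex set $\mathcal S(K,L)$. By Sion's theorem, there are $n_k\to\infty$ and priors on $\mathcal A^{2n_k}$ under which
$$\mathbb E\sigma_f^2(y)>e^{2t_0}\,\mathbb E\sigma_g^2(y^{t_0})+\gamma\quad\text{for all }f\in\mathcal S(K,k).\tag{D.1}$$
Taking $f=0$ shows that the right side is bounded. Below, limits in $k$ are taken along a fixed free ultrafilter. Put $v^2=\lim\mathbb E\sigma_g^2(y^{t_0})$.

*Step 1: two Hilbert spaces.* Consider sequences of random vectors $X_k\in\mathbb R^{n_k}$ with $\mathbb E\|X_k\|^2$ bounded, under the inner product $\lim\mathbb E\langle X_k,X_k'\rangle$. Removing null sequences and completing gives a Hilbert space $\mathcal H$. Scalar random variables give a Hilbert space $\mathcal K$ in the same way. Conditional expectation given $\mathcal F_t$ induces an orthogonal projection $E_t$ on $\mathcal H$.

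Let $\mathcal L_t\subset\mathcal H$ be the closure of the sequences $s(O^t)$, where $s$ is a stable rule. For $t<u$, let $\mathcal L_{t,u}$ be the closure of the sequences $s(O^t,O^u)$, where $s$ is a stable rule for the alphabet $\mathcal O^2$. These are subspaces, and
$$\mathcal L_t,\ \mathcal L_u\subset\mathcal L_{t,u},\qquad E_t\mathcal L_{t,u}\subset\mathcal L_t .$$
The last inclusion holds because $o\mapsto\mathbb Es(o,o^\zeta)$ is a stable rule.

For $t\le t_0$, put $g^t=E_t\,g(O^{t_0})=B_{t_0-t}g(O^t)$. Let $s_t$ be the projection of $g^t$ onto $\mathcal L_t$, and put $e(t)=\|g^t\|_{\mathcal H}^2-\|s_t\|_{\mathcal H}^2$.

*Step 2: choice of the noise level.* For $t<u$, let $a$ be the projection of $g^u$ onto $\mathcal L_{t,u}$. Since $E_t$ is self-adjoint and preserves $\mathcal L_{t,u}$, it commutes with this projection. So $E_ta$ is the projection of $g^t$ onto $\mathcal L_{t,u}$. It lies in $\mathcal L_t$, and hence equals $s_t$. It follows that
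$$\|a\|_{\mathcal H}^2-\|s_t\|_{\mathcal H}^2=\|a-s_t\|_{\mathcal H}^2\le\|g^u-g^t\|_{\mathcal H}^2=\|g^u\|_{\mathcal H}^2-\|g^t\|_{\mathcal H}^2 .$$
Also, $s_u$ is the projection of $a$ onto $\mathcal L_u$. Therefore
$$\|a-s_u\|_{\mathcal H}^2=\|a\|_{\mathcal H}^2-\|s_u\|_{\mathcal H}^2\le e(u)-e(t).$$

Thus $e(t)$, $\|g^t\|_{\mathcal H}^2$ and $I(t)=\lim I_{n_k}(t)$ are bounded monotone functions. Fix $t\in(0,t_0)$ at which all three are differentiable. Then, as $u\downarrow t$,
$$\|s_u-s_t\|_{\mathcal H}^2=O(u-t).$$

Choose a sequence of stable rules $h_u$ with $\|h_u(O^u)-s_u\|_{\mathcal H}^2\le u-t$. Put $f_u=B_{u-t}h_u$, which lies in $\mathcal S(K,L)$ for some $L$ depending on $u$. The vectors $f_u(O^t)-s_t$ and $h_u(O^u)-f_u(O^t)$ are the images of $h_u(O^u)-s_t$ under $E_t$ and $\mathrm{Id}-E_t$. Both therefore have squared norm $O(u-t)$.

The constant in (A.4) does not depend on $L$. So for some finite $C_*$, as $u\downarrow t$,
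$$f_u(O^t)\to s_t\ \text{ in }\mathcal H,\qquad \|G_{f_u}(O^t)\|_{\mathcal K}\le C_* .\tag{D.2}$$

*Step 3: the gradient of the risk lies in $\mathcal L_t$.* Let $f$ be a sequence in $\mathcal S(K,L)$ for some $L$. Define the rule $\phi_i=\sqrt n\,\mathbb E[\xi(O_i^t)F_f^t\mid O_{-i}^t]$. For every rule $h$,
$$\mathbb E[F_f^t\,G_h(O^t)]=\mathbb E\langle\phi,h(O^t)\rangle .\tag{D.3}$$

The assignment of unit $i$ is independent of $y^t$ and of the other assignments. Hence $\sum_a\xi(a)p^t_{i,a}=0$ and $\mathbb E[m_i^t\mid O_{-i}^t]=\sum_a\xi(a)\psi(a)p^t_{i,a}$. Expanding $F_f^t$ now gives
$$\phi_i=\sum_a\xi(a)\,p_{i,a}^t\,\{\psi(a)-W_{i,a}\}-f_i .$$

Approximate $W$ by Lemma B.1. Then approximate $p^t$ by Proposition C.1, which applies because $I$ is continuous at $t$. The entries of $p^t$ are bounded, and entrywise products of stable maps are stable. So $\phi$ is a limit in $\mathcal H$ of stable maps $s(O^t)$.

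If $s$ is $L'$-stable, then $\|B_\eta s-s\|\le L'\sqrt\eta$ everywhere. Since $\Lambda\phi=\phi$, Lemma A.2 shows that the stable rule $\Lambda B_\eta s$ satisfies
$$\|\Lambda B_\eta s-\phi\|_{\mathcal H}\le\beta_t^{-1/2}\big(\|s-\phi\|_{\mathcal H}+L'\sqrt\eta\big).$$
Therefore $\phi\in\mathcal L_t$.

*Step 4: comparison with $g$.* Let $\mathcal N\subset\mathcal K$ be the closure of the sequences $G_f(O^t)$ with $f\in\mathcal S(K,L)$ for some $L$. This is a subspace. Let $F_*$ be the component of $F_0^t$ orthogonal to $\mathcal N$. Since $F_f^t=F_0^t-G_f(O^t)$, for any $\varepsilon>0$ we can choose $f$ with $\|F_f^t-F_*\|_{\mathcal K}\le\varepsilon$.

Put $G=G_{B_{t_0-t}g}(O^t)$. By (A.2), $G\in\mathcal K$ and $\|F_0^t-G\|_{\mathcal K}\le e^{t_0-t}v$. Using (D.3), Step 3 and (D.2),
$$\langle F_f^t,G\rangle_{\mathcal K}=\langle\phi,g^t\rangle_{\mathcal H}=\langle\phi,s_t\rangle_{\mathcal H}=\lim_{u\downarrow t}\langle F_f^t,G_{f_u}(O^t)\rangle_{\mathcal K}=\lim_{u\downarrow t}\langle F_f^t-F_*,G_{f_u}(O^t)\rangle_{\mathcal K}.$$
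The right side is at most $C_*\varepsilon$ in absolute value. Letting $\varepsilon\to0$ gives $\langle F_*,G\rangle_{\mathcal K}=0$. Hence $\|F_*\|_{\mathcal K}^2=\langle F_*,F_0^t-G\rangle_{\mathcal K}$, and so $\|F_*\|_{\mathcal K}\le e^{t_0-t}v$.

Finally, $B_tf\in\mathcal S(K,L)$, and (A.2) gives
$$\lim\mathbb E\sigma^2_{B_tf}(y)\le e^{2t}\|F_f^t\|_{\mathcal K}^2\le(e^{t_0}v+e^t\varepsilon)^2 .$$
For small $\varepsilon$ this contradicts (D.1). ∎

**Lemma D.2 (linear estimators).** Let $T$ satisfy Assumption 2(b). There is a rule $g$ satisfying Assumption 2(a) such that, for each $K$, $\sigma_g^2(y)\le\mathcal R(T,y)+o(1)$ uniformly on $[-K,K]^{2n}$.

*Proof.* Index potential outcomes by $k=(j,z)$, and put $I_k=1(Z_j=z)=r_z+\epsilon_k\xi_j$, where $|\epsilon_k|\le1/2$. Since $T$ is linear,
$$n(\hat\tau_0-T)=\sum_ky_kI_k(b_k+c_k).$$
Here $b_k$ is a constant and $c_k$ is a centred function of $Z_{-j}$.

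Averaging the risk bound over populations with independent random signs gives $\sum_k\mathbb Ec_k^2\le Cn$. The bias of $T$ is $O(n^{-1/2})$ on $\mathcal Y(1)$. By duality the $\ell_{4/3}$ norm of $b$ is $O(n^{1/4})$, and hence $|b|^2=O(\sqrt n)$.

Let $T'$ be $T$ with the $b_k$ deleted. Then $T'$ is unbiased, and $n\operatorname{var}(T'-T)=O(n^{-1/2})$ on $[-K,K]^{2n}$. So $\mathcal R(T',y)\le\mathcal R(T,y)+o(1)$ there.

Expand $c_k=\sum_{S\neq\emptyset}\hat c_k(S)\xi_S$ in the orthonormal basis $\xi_S=\prod_{i\in S}\xi_i$. Define
$$c_k^{(i)}=\sum_{S\ni i}\frac{\hat c_k(S)}{|S|}\,\xi_{S\setminus i},\qquad g_i=\sum_ky_kI_kc_k^{(i)} .$$
We have $c_k=\sum_i\xi_ic_k^{(i)}$ and $c_k^{(j)}=0$. Hence $g$ is a rule and $T'=\hat\tau_g$.

It remains to bound $\mathbb E|g|^2$. Put $U=\sum_ky_kr_zc_k$ and $U'=\sum_ky_k\epsilon_k\xi_jc_k$, so that $\mathbb E(U+U')^2\le Cn$. Split $g=g'+g''$ according to the two parts of $I_k$.

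The coefficient $\hat U'(S)$ is a sum of at most $2|S|$ terms $y_k\epsilon_k\hat c_k(S\setminus j)$. Thus
$$\mathbb E|g'|^2=\sum_S\frac{\hat U(S)^2}{|S|}\le2\,\mathbb E(U+U')^2+2\sum_S\frac{\hat U'(S)^2}{|S|}\le Cn+K^2\sum_k\mathbb Ec_k^2 .$$

For $i\notin S$, the coefficient of $\xi_S$ in $g_i''$ is a sum of at most $2|S|$ terms $y_k\epsilon_k\hat c_k(S')/|S|$, where $S'=(S\setminus j)\cup i$. Each pair $(k,S')$ occurs for $|S'|=|S|$ values of $i$. The Cauchy–Schwarz inequality gives $\mathbb E|g''|^2\le K^2\sum_k\mathbb Ec_k^2$. ∎

**Lemma D.3 (aggregation).** Let $f^1,\dots,f^N\in\mathcal S(K,L)$ and $\gamma>0$. There are $L'$ and $f\in\mathcal S(K,L')$ such that $\sigma_f^2\le\min_k\sigma_{f^k}^2+\gamma$ on $\mathcal A^{2n}$ for all large $n$.

*Proof.* Let $\pi_k(o)$ be weights proportional to $\exp\{-\hat\sigma_{f^k}^2(o)/\eta\}$ and summing to one. By (B.2), $s=\sum_k\pi_kf^k$ is stable. By Lemma A.2, $f=B_u\Lambda B_us$ lies in some $\mathcal S(K,L')$.

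Fix $y$. Put $x_k=\mathbb E\sigma_{f^k}^2(y^{2u})$, and let $\bar\pi_k$ be the weights proportional to $e^{-x_k/\eta}$. The coordinates of $O^{2u}$ are independent, and the term $S_\tau^2$ is common to all $k$. So Theorem 4, (B.2) and Lemma A.3 give $\pi_k(O^{2u})-\bar\pi_k\to0$ in $L^2$, uniformly in $y$.

Apply (A.4) and Lemma A.2 to the rule $\Lambda(s-\sum_k\bar\pi_kf^k)$. Together with convexity and (A.2), this gives
$$\sigma_f^2(y)\le\sum_k\bar\pi_k\,\sigma^2_{B_{2u}f^k}(y)+o(1)\le e^{4u}\sum_k\bar\pi_kx_k+o(1)\le e^{4u}\big(\min_kx_k+\eta\log N\big)+o(1).$$

The means of $\hat\sigma_{f^k}^2$ and $S_\tau^2$ change by at most $C\sqrt u$ between times $0$ and $2u$. Theorem 4 therefore gives $x_k\le\sigma_{f^k}^2(y)+C\sqrt u$. Take $u$ and $\eta$ small. ∎

*Proof of Theorem 2.* Add $\hat\tau_0$ to the competitors, so that the minimum in the theorem is at most $C_0$. Assume without loss of generality that $\delta\le1$.

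If $y\in\mathcal Y(M)$, its rounded version $y^\circ$ lies in $\mathcal Y(M)$ and satisfies $\|y-y^\circ\|\le C_0/K$. A rule $f\in\mathcal S(K,L)$ sees the same data under $y$ and $y^\circ$. Hence $|\sigma_f(y)-\sigma_f(y^\circ)|\le C_0/K$ for every $L$. Fix $K$ large.

Next fix $t_0$ small. Except with probability $e^{-cn}$, at most $2t_0n$ units are redrawn by time $t_0$. On that event, $(y^\circ)^{t_0}$ lies in $\mathcal Y(2M)$ and within $\delta$ of $y$.

By Lemma D.2, each $T^k$ may be replaced by a rule $g^k$ satisfying Assumption 2(a). On the exceptional event we use the crude bound $\sigma_{g^k}^2\le Cn$. Therefore
$$\mathbb E\sigma_{g^k}^2\big((y^\circ)^{t_0}\big)\le\mathcal R^\delta(T^k,y)+o(1).$$

Apply Proposition D.1 to each $g^k$, and then apply Lemma D.3. The resulting rule satisfies
$$\sigma_f^2(y^\circ)\le e^{2t_0}\min_k\mathcal R^\delta(T^k,y)+2\gamma+o(1).$$
This proves the theorem when $1/K$, $t_0$ and $\gamma$ are small enough. ∎

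*Proof of Corollary 1.* Consider the rules
$$g_i=b+\lambda\sum_{j\ne i}H_{ij}\,\xi_j\,\psi(Z_j,Y_j-a_{Z_j}),$$
with $(a_0,a_1,b,\lambda)$ in a bounded set. Since $|H^\circ|_{\rm op}\le1$, they satisfy Assumption 2(a).

When $a_z$ is the mean of $Y(z)$, put $k_j=r_1r_0[\{Y_j(1)-a_1\}/r_1^2-\{Y_j(0)-a_0\}/r_0^2]$. Then
$$\sqrt n(\hat\tau_g-\bar\tau)=n^{-1/2}\sum_i\xi_i\{m_i-b-\lambda(H^\circ\tilde m)_i\}-\lambda n^{-1/2}\sum_{i\ne j}H_{ij}k_j\xi_i\xi_j .$$
For general $a_z$ the same formula holds, with $\tilde m$ replaced by the vector $m$ of the shifted outcomes. Since $\sum_iH_{ij}^2\le1$, it follows that $\sigma_g$ is Lipschitz on bounded sets in $(a_0,a_1,b,\lambda)$ and in $y$, uniformly in $n$.

Take $a_z$ to be the means, $\lambda=1$, and $b$ the mean of $m-H^\circ\tilde m$. The display is then the variable $Q_1+Q_2$ of Lu, Yang and Wang (2023, Proposition E.1), whose variance is $(1-n^{-1})\sigma_{\rm hd}^2$.

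Take instead $b$ to be the mean of $m$. The variance is then at most $\|\tilde m\|^2-2\lambda\rho+C_0\lambda^2$. At $\lambda=\rho/C_0$ this is at most $\sigma_{\rm cre}^2-\rho^2/C_0$.

Now apply Theorem 2, with a small radius, to a fine finite grid of parameters. ∎

## Appendix E. The efficiency bound

For a linear estimator $T$ and a random population $x$ independent of the assignment, $\mathbb E\mathcal R(T,x)$ is a linear function $\rho_T(\Sigma)$ of $\Sigma=\mathbb Exx^\top$. Gaussian posterior means are linear, so $V(\Sigma)=\inf_T\rho_T(\Sigma)$. By Sion's theorem, for every compact convex set $\mathcal C$ of positive semidefinite matrices,
$$\inf_{T\text{ linear}}\ \sup_{\Sigma\in\mathcal C}\rho_T(\Sigma)=\sup_{\Sigma\in\mathcal C}V(\Sigma).\tag{E.1}$$

*Proof of Theorem 3(i).* If $y\in\mathcal Y(M)$ and $\theta(y)\le\theta$, then $yy^\top$ is feasible in the definition of $V^*$. So (E.1) gives the first inequality.

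For the second inequality, let $\Sigma$ be feasible and write $R=\mathcal R^*(\theta+\delta,4M)\le C_0$. The difficulty is that $\mathcal N(0,\Sigma)$ need not concentrate on the class.

*Step 1: bounded variances.* Set to zero the coordinates with $\Sigma_{kk}>K^2$. The deleted part has mean squared norm at most $M/K^2$, and its average effect can be estimated by $\hat\tau_0$. So $V^{1/2}$ decreases by at most $C_0/K$, and each $n^{-1}\operatorname{tr}(\Gamma_l\Sigma)$ increases by at most $C_0/K$.

Fix $K$ large. It suffices to show that $V(\Sigma)\le R+\delta/2$ when $\Sigma_{kk}\le K^2$ and $\Sigma$ is feasible for $\theta+\delta/2$.

*Step 2: the part with small eigenvalues.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\sqrt n$. Its rank is at most $2K^2\sqrt n$. Put $\Sigma_0=(\mathrm{Id}-\Pi)\Sigma$ and
$$\mathcal D=\Big\{\Xi\succeq0:\ n^{-1}\sum_k\Xi_{kk}^2\le\eta^2\Big\}.$$

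Under $\mathcal N(0,\Sigma_0)$, the means of $\theta_l(y)$ and $n^{-1}\sum_ky_k^4$ are at most $\theta_l+\delta/2$ and $3M$. By the Gaussian moment formulas, their variances are at most $Cn^{-2}\operatorname{tr}\Sigma_0^2=O(n^{-1/2})$. An independent $\mathcal N(0,\Xi)$ vector with $\Xi\in\mathcal D$ has expected normalized fourth moment at most $3\eta^2$.

So, given $\varepsilon>0$, we can choose $\eta$ with the following property. For large $n$ and all $\Xi\in\mathcal D$, a draw from $\mathcal N(0,\Sigma_0+\Xi)$ lies in the class defining $R$ with probability at least $1-\varepsilon$.

Under this prior, the posterior of $\sqrt n\,\bar\tau$ is normal with a variance $v(Z)$ that depends only on $Z$. Comparison with $\hat\tau_0$ gives $\mathbb Ev(Z)^2\le n^2\,\mathbb E(\hat\tau_0-\bar\tau)^4\le C_0$.

The mean of a normal law minimizes the expected truncated squared loss. Hence, for any estimator $T$ and any $b>0$,
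$$\mathbb E\min\{n(T-\bar\tau)^2,b\}\ge\mathbb E\min\{v(Z)\chi_1^2,b\}\ge V(\Sigma_0+\Xi)-C_0/b .$$
The left side is at most the maximal risk of $T$ on the class plus $\varepsilon b$. Choosing $b$, $\varepsilon$ and $\eta$ in turn gives $V(\Sigma_0+\Xi)\le R+\delta/8$ on $\mathcal D$.

By (E.1), some linear $T$ satisfies $\rho_T(\Sigma_0+\Xi)\le R+\delta/4$ for all $\Xi\in\mathcal D$. By homogeneity, every random population $e$ independent of the assignment satisfies
$$\mathbb E\mathcal R(T,e)\le\frac{R+\delta}{\eta}\Big\{\frac1n\sum_k(\mathbb Ee_k^2)^2\Big\}^{1/2}.\tag{E.2}$$

*Step 3: learning the remaining part from a pilot sample.* Let $y\sim\mathcal N(0,\Sigma)$ and $y^0=(\mathrm{Id}-\Pi)y$. Let $E$ contain each unit independently with probability $\beta$. Let $\hat y$ be $\Pi$ applied to the vector with entries
$$Y_j(z)\,1(j\in E,\,Z_j=z)/(\beta r_z).$$
Then $\mathbb E(\hat y-\Pi y)_k^2\le C\,\Pi_{kk}/\beta$.

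Write $y=y1_E+\hat y1_{E^c}+x$, where $x=(y-\hat y)1_{E^c}$. Estimate the average effect of the first term by $\hat\tau_0$, at risk at most $C_0\beta$. The second term is known. Apply $T$ to $x$ after redrawing the assignments in $E$, which is possible because $x$ vanishes on $E$. The new assignment vector is independent of $(x,y^0)$.

The difference $e=x-y^0=(\Pi y-\hat y)1_{E^c}-y^01_E$ satisfies $n^{-1}\sum_k(\mathbb Ee_k^2)^2\le C_0\beta^2+o(1)$. By (E.2) and Minkowski's inequality,
$$V(\Sigma)^{1/2}\le(R+\delta/4)^{1/2}+C\sqrt{\beta/\eta}+C\sqrt\beta+o(1).$$
Take $\beta$ small. All estimates are uniform in $\Sigma$ and $\theta$. ∎

*Proof of Theorem 3(ii).* Let $\delta'=\delta/3$. Since $\theta(y)$ is bounded on $\mathcal Y(M)$, there is a finite set $\Theta\subset[\delta'/2,\infty)^q$, not depending on $n$, with the following property. For each $y\in\mathcal Y(M)$, some $\theta\in\Theta$ satisfies $\theta(y)+\delta'/2\le\theta\le\theta(y)+\delta'$.

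By (E.1), for each $\theta\in\Theta$ some linear $T^\theta$ has risk at most $V^*(\theta,2M)+\delta'$ on the set $\{y'\in\mathcal Y(2M):\theta(y')\le\theta\}$. This set contains a fixed multiple of $\mathcal Y(1)$, so $T^\theta$ satisfies Assumption 2(b).

For the $\theta$ associated with $y$, the set also contains every $y'\in\mathcal Y(2M)$ within a fixed small distance of $y$. Theorem 2 therefore gives a rule $f$ with $\sigma_f^2(y)\le V^*(\theta(y)+\delta',2M)+2\delta'$. Part (i) completes the proof. ∎

## Appendix F. Justification of assumptions and Hájek's coupling

*Proof of Proposition 1.* Let $\mu=\mu(o)$ and $\mu'=\mu(o')$. Add the strong convexity inequalities for the two objectives. All terms cancel except the losses at positions where $o$ and $o'$ differ. Thus
$$2\lambda|\mu-\mu'|^2\le2\sum_{i:\,o_i\ne o_i'}|\mu_i-\mu_i'|\le2\,d(o,o')^{1/2}\,|\mu-\mu'|,$$
and the claim follows. ∎

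*Proof of Proposition 2.* Let $Z$ be the actual assignment, and put $\epsilon=n^{-1/4}$. Independently, draw an assignment $Z'$ from the other design and a set $E'$ containing each unit with probability $\epsilon$.

Suppose that for both $z$, the number of $i\notin E'$ with $Z_i'=z$ is at most the size of the actual arm $z$. Then permute $(E',Z')$ into a pair $(E,\tilde Z)$, choosing uniformly among permutations that make $\tilde Z=Z$ outside $E$. Otherwise use a uniform permutation and declare failure. Declare failure also if $|E|>2\epsilon n$. By Hoeffding's inequality, failure has probability at most $Ce^{-c\sqrt n}$.

The pair $(E,\tilde Z)$ is exchangeable and has the same counts as $(E',Z')$, so it has the same law. In particular, $\tilde Z$ follows the other design and is independent of $E$.

Let $y^E$ be $y$ with the outcomes in $E$ set to zero. Outside the failure event we know the data that $\tilde Z$ produces on $y^E$. Moreover, $y^E\in\mathcal Y(M)$ and $\|y^E-y\|\le C_0\epsilon^{1/4}$.

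Let $\tilde T$ be $(1-\epsilon)^{-1}$ times $T$ evaluated on these data, and let $\tilde T=0$ on failure. Outside the failure event,
$$\tilde T-\bar\tau=\frac{T-\bar\tau(y^E)}{1-\epsilon}+\Big\{\frac{\bar\tau(y^E)}{1-\epsilon}-\bar\tau\Big\}.$$
The term in braces has second moment at most $C_0\epsilon/n$. Failure contributes at most $Cne^{-c\sqrt n}$ to the risk. Conditioning on $E$ proves the stated inequality.

For $T=\hat\tau_f$, compute $\hat\sigma_f^2$ from the same data, and apply Theorems 1 and 4 conditionally on $E$. When $|E|\le2\epsilon n$, replacing $y$ by $y^E$ changes $S_\tau^2$ by $o(1)$. By (B.2), it also changes $\mathbb E\hat\sigma_f^2$ by $o(1)$. The identity in Theorem 4 then gives $\sigma_f^2(y^E)=\sigma_f^2(y)+o(1)$, and the remaining claims follow. ∎
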